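\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\jj}{\mathbf{j}}

\begin{document}

\title{Worst-Case Cost of Edge Directionality in Strongly Connected Single-Integrator and Balanced Double-Integrator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-integrator network with a normal Laplacian is known to have the same $\mathcal H_2$ performance as its undirected counterpart. This paper determines, up to absolute constants, how much worse it can perform without normality. We consider strongly connected digraphs on $n$ nodes with arbitrary nonnegative weights, uncorrelated unit disturbances, and any output that vanishes at consensus. The counterpart is obtained by scaling the rows of the Laplacian by its left null vector $q$, normalized to sum to $n$, and taking the symmetric part. We prove that the directed metric is at most $118\|q\|_2/\sqrt r$ times the undirected one, where $r\ge1$ is the effective rank of the undirected output covariance. For balanced digraphs the bound has order $\sqrt{n/r}$, and this order is attained. For every prescribed $q$ with no entry above $n/2$, the worst case over graphs and outputs has order $\|q\|_2$. The proof rests on a new bound for the peaks of the impulse response. We then study double-integrator networks over balanced digraphs with fixed gains. When the relative position gain is positive and below an explicit threshold, the worst-case ratio over all weights has order $\sqrt n$ for velocity based metrics and order $n^3$ for position based metrics. Above the threshold it is infinite for large $n$.
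\end{abstract}

\begin{IEEEkeywords}
$\mathcal H_2$ norm, directed graph, non-normal Laplacian, effective resistance, performance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{isturbances} keep a consensus network away from agreement, and the size of the resulting deviation is commonly measured by an $\mathcal H_2$ norm. The choice of output determines whether the norm describes global coherence, local spacing errors or the disagreement between two given agents \cite{Bamieh2012}. For single-integrator networks over undirected graphs, all of these metrics are linear functions of the Laplacian pseudoinverse. They can therefore be estimated with the tools of electrical network theory. Related formulas are available for reversible protocols \cite{Jadbabaie2019}.

These tools become useful for a directed network once its performance can be compared with that of an undirected one. Young, Scardovi and Leonard computed the deviation from the average for normal Laplacians \cite{Young2010}. Oral, Mallada and Gayme \cite{Oral2019} derived closed-form expressions for general quadratic metrics over digraphs. They showed that a single-integrator network with a normal Laplacian performs exactly as its undirected counterpart does, for every output \cite[Theorem 5]{Oral2019}. They also showed that the comparison for double-integrator networks depends on the gains. Normality is a fragile property, however. Two directed cycles of length at least three that share one node already violate it.

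Without normality, the available comparisons concern particular quantities. Siami and Motee bounded the full-state variance by that of the system defined by the Hermitian part of the state matrix \cite{Siami2017}. The capacities of a non-reversible Markov chain are known to be at least those of its symmetrization \cite{Gaudilliere2014}. Both results suggest that directionality is harmless, but neither covers the variance of a general output. The directed effective resistance of \cite{Young2016} does encode these variances. Its symmetrization in \cite{Fitch2019} requires solving the directed Lyapunov equation first, and the recent resistance geometry of \cite{Kajiura2026} is built on the Laplacian pseudoinverse rather than on the covariance. For a general output of a balanced network, the best earlier comparison that we are aware of is a factor of $n-1$, which follows from the trace of the Lyapunov equation.

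This paper finds the order of the largest performance loss that edge directionality can cause. Its contributions are as follows.
\begin{enumerate}
\item For single-integrator networks over strongly connected digraphs, we bound every metric by $118\|q\|_2$ times its value for the undirected counterpart of Definition \ref{def:counter}. Here $q$ is the normalized left null vector of the Laplacian. We determine the worst case up to absolute constants for every $q$. For balanced digraphs it has order $\sqrt n$, and order $\sqrt{n/r}$ for outputs of effective rank $r$.
\item We prove a bound on the propagation of peaks. In a balanced single-integrator network, a unit impulse at one agent can displace at most $9/\tau^2$ agents by more than $\tau$ over all time, regardless of the network size and the weights.
\item For double-integrator networks over balanced digraphs with relative velocity feedback, we find the order of the worst case for all fixed gains except those on one boundary surface. The results are listed in Table \ref{tab}.
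\end{enumerate}

\begin{table}[t]
\caption{Largest ratio of the directed to the undirected metric over all outputs and all weighted balanced digraphs on $n$ nodes. The gains of \eqref{eq:double} are fixed, $\gamma_d>0$, and $n$ is large.}
\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Network & Position & Velocity\\
\hline
Single-integrator & $\Theta(\sqrt n)$ & --\\
Double, $\gamma_p=0$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$\\
Double, $0<\gamma_p<k_d\gamma_d$ & $\Theta(n^3)$ & $\Theta(\sqrt n)$\\
Double, $\gamma_p>k_d\gamma_d$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

The square-root bound cannot be deduced from dissipativity alone, since the factor $n-1$ is optimal when negative weights are allowed. It holds because a network with nonnegative weights cannot transport a concentrated signal without spreading it. The same effect underlies the $\sqrt n$ variance of the look-ahead string \cite{Lin2012} and the theorem of Aldous and Shepp on the least variable absorption time \cite{Aldous1987}. Our single-integrator lower bounds are built from such strings. Our upper bound uses two classical devices, the concave curve of Lov\'asz and Simonovits \cite{Lovasz1990} and truncation at geometrically spaced levels \cite{Bakry1995}. The new step is to use the area under that curve to count all of the nodes that a response \emph{ever} reaches with a given amplitude.

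Section \ref{sec:model} defines the models and the comparison. Section \ref{sec:peaks} establishes two properties of the impulse response. Section \ref{sec:single} uses them to treat single-integrator networks. Section \ref{sec:double} treats double-integrator networks, and Section \ref{sec:concl} concludes.

\section{System Models and Performance Metrics}\label{sec:model}

\subsection{Single and Double-Integrator Networks}

Let $\mathcal G$ be a digraph on the nodes $\mathcal N=\{1,\dots,n\}$, $n\ge2$, with weights $b_{ij}\ge0$. The pair $(i,j)$ is an edge when $b_{ij}>0$. The Laplacian acts by $(Lx)_i=\sum_jb_{ij}(x_i-x_j)$. As in \cite{Oral2019}, we study the single-integrator network
\begin{equation}\label{eq:single}
\dot x=-Lx+w
\end{equation}
and the double-integrator network
\begin{equation}\label{eq:double}
\ddot x+(k_dI+\gamma_dL)\dot x+(k_pI+\gamma_pL)x=w .
\end{equation}
The gains are nonnegative, with $k_p+\gamma_p>0$ and $k_d+\gamma_d>0$. The output is $y=Cx$, or $y=C\dot x$ for the velocity based metrics of \eqref{eq:double}.

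\begin{assum}\label{as:main}
The digraph is strongly connected. The real matrix $C$ is nonzero and satisfies $C\one=0$.
\end{assum}

This assumption holds throughout, except that Remark \ref{rem:leader} relaxes strong connectivity. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $e_z$ for the standard basis vectors.

\subsection{Undirected Counterparts}

There is a unique positive vector $q$ such that $q\T L=0$ and $q\T\one=n$. The digraph is \emph{balanced} if $q=\one$, that is, if each node has equal weighted in-degree and out-degree. For $U\subseteq\mathcal N$, let $q(U)=\sum_{z\in U}q_z$ and let $q_U$ be the restriction of $q$ to $U$.

The scaled weights $a_{ij}=q_ib_{ij}$ satisfy $\sum_ja_{ij}=\sum_ja_{ji}$. Therefore
\begin{equation}\label{eq:balance}
\sum_{i,j}a_{ij}(f_j-f_i)=0\qquad\text{for all }f\in\mathbb R^n .
\end{equation}
In particular, the total scaled weight leaving any set of nodes equals the total scaled weight entering it.

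\begin{defn}\label{def:counter}
The undirected counterpart of $\mathcal G$ has the weights $(a_{ij}+a_{ji})/2$. With $Q=\diag(q)$, its Laplacian is
\begin{equation}\label{eq:Lprime}
L'=\frac{QL+L\T Q}{2}=\frac12\sum_{i,j}a_{ij}(e_i-e_j)(e_i-e_j)\T .
\end{equation}
\end{defn}

This is the standard symmetrization of a digraph \cite{Chung2005}. For balanced digraphs, which include those with normal $L$, it is the Hermitian part used in \cite{Oral2019}.

\begin{rem}
Without the scaling by $q$, no bound in terms of $n$ is possible. Take $b_{21}=b_{23}=1$, $b_{12}=b_{32}=\epsilon$ and $y=x_1-x_3$. The squared $\mathcal H_2$ norm of \eqref{eq:single} is $1/\epsilon$, whereas it is at most $2$ for the weights $(b_{ij}+b_{ji})/2$.
\end{rem}

\subsection{Performance Metrics}

For \eqref{eq:single} and $Z\subseteq\mathcal N$, define
\begin{equation}\label{eq:PZ}
P_Z=\sum_{z\in Z}\int_0^\infty\|Ce^{-Lt}e_z\|^2dt,\qquad P=P_{\mathcal N}.
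\end{equation}
Thus $P$ is the squared $\mathcal H_2$ norm from $w$ to $y$, and $P_Z$ is the part of it due to the disturbances at the nodes of $Z$.

When $L$ is replaced by $L'$, the steady-state output covariance under unit white noise is $Y'=\frac12CL'^{\dagger}C\T$, where $\dagger$ denotes the pseudoinverse. The undirected metric and the \emph{effective rank} of the output are
\begin{equation}\label{eq:rank}
P'=\tr Y',\qquad r=\tr Y'/\|Y'\|\in[1,n-1].
\end{equation}
A scalar output has $r=1$.

For a balanced digraph, the subspace $\one^\perp$ is invariant under $L$ and $L\T$. On this subspace $P=\tr(C\Sigma C\T)$, where $\Sigma\succ0$ solves
\begin{equation}\label{eq:lyap}
L\Sigma+\Sigma L\T=I .
\end{equation}
The following elementary consequences of \eqref{eq:lyap} provide a baseline.

\begin{prop}\label{prop:base}
Consider \eqref{eq:single} over a balanced digraph. Then $P\le\frac{n-1}{r}P'$. Moreover, $P\le P'$ holds for every $C$ if and only if $L$ is normal.
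\end{prop}
\begin{proof}
We work on $\one^\perp$. Let $N=2L'^{1/2}\Sigma L'^{1/2}$ and $M=\frac12L'^{-1/2}C\T CL'^{-1/2}$. Then $P=\tr(NM)$, and $M$ has the same nonzero eigenvalues as $Y'$. The trace of \eqref{eq:lyap} gives $\tr N=n-1$, so $P\le(n-1)\|Y'\|$.

Next, $P\le P'$ for every $C$ means that $N\preceq I$. Given the trace of $N$, this is equivalent to $\Sigma=\frac12L'^{-1}$. That matrix solves \eqref{eq:lyap} exactly when $L-L\T$ commutes with $L'$, which is the normality of $L$.
\end{proof}

Hence every non-normal balanced digraph is worse than its counterpart for some output. The question is by how much.

\begin{rem}\label{rem:signed}
The factor $n-1$ is optimal if the weights may be negative and one only requires $L\T\one=0$ and $L'\succ0$ on $\one^\perp$. In an orthonormal basis of $\one^\perp$, take $\Sigma=\diag(\sigma_k)$ with distinct $\sigma_k>0$. Let $E$ be the all-ones matrix of order $n-1$, and set
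$$L'=\tfrac12\Sigma^{-1/2}[(1-\epsilon)E+\epsilon I]\Sigma^{-1/2}.$$
Let $L-L'$ be the skew-symmetric matrix with off-diagonal entries $L'_{kl}(\sigma_k+\sigma_l)/(\sigma_k-\sigma_l)$. Then \eqref{eq:lyap} holds and $\|N\|\to n-1$ as $\epsilon\to0$.
\end{rem}

\section{Peaks and Dissipation of the Impulse Response}\label{sec:peaks}

This section derives two properties of \eqref{eq:single} that depend on the nonnegativity of the weights. Let
$$p_{iz}(t)=[e^{-Lt}]_{iz},\qquad \hat p_{iz}=\sup_{t\ge0}p_{iz}(t).$$
These are the response of agent $i$ to a unit impulse at $z$, and the peak of that response. The matrix $e^{-Lt}$ is nonnegative, has unit row sums and satisfies $q\T e^{-Lt}=q\T$.

\begin{thm}[Propagation of Peaks]\label{thm:peak}
For every node $i$ and every $\tau>0$, the set $A_i(\tau)=\{z:\hat p_{iz}>\tau q_z\}$ satisfies
\begin{equation}\label{eq:peak}
\sum_{z\in A_i(\tau)}q_z^2\le\frac{9}{\tau^2}.
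\end{equation}
\end{thm}
\begin{proof}
Fix $i$, and write $p_z=p_{iz}(t)$, $u_z=p_z/q_z$ and $p(U)=\sum_{z\in U}p_z$. Then
\begin{equation}\label{eq:forward}
\dot p_z=\sum_ja_{jz}u_j-\sum_ja_{zj}u_z .
\end{equation}
For $\mu\ge0$, define
$$F(\mu,t)=\max\Big\{\sum_z\vartheta_zp_z:\ \vartheta\in[0,1]^n,\ \sum_z\vartheta_zq_z\le\mu\Big\},$$
and let $\Psi(t)=\int_0^{2/\tau}F(\mu,t)\,d\mu$. The function $\Psi$ is continuous and takes values in $[0,2/\tau]$.

The functions $u_z$ are real analytic. Hence $[0,\infty)$ splits into a locally finite family of intervals, on each of which a fixed ordering $u_{z_1}\ge\dots\ge u_{z_n}$ is valid. Consider one such interval. Put $U_k=\{z_1,\dots,z_k\}$ and $J_k=-\frac{d}{dt}p(U_k)$ for $0\le k\le n$. By \eqref{eq:forward},
$$J_k=\sum_{j\in U_k,\,l\notin U_k}a_{jl}u_j-\sum_{j\notin U_k,\,l\in U_k}a_{jl}u_j .$$
The two sums carry the same total weight by \eqref{eq:balance}. Every $u_j$ in the first sum is at least every $u_j$ in the second, so $J_k\ge0$. It follows that
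\begin{equation}\label{eq:J}
q_{z_k}|\dot u_{z_k}|=|J_{k-1}-J_k|\le J_{k-1}+J_k .
\end{equation}

The maximum defining $F$ is attained by filling the nodes in decreasing order of $u_z$. So $F(\cdot,t)$ interpolates the points $(q(U_k),p(U_k))$ linearly, and it equals $1$ for $\mu\ge n$. In particular $\partial_tF\le0$, and
$$-\int_{q(U_{k-1})}^{q(U_k)}\partial_tF\,d\mu=\frac{q_{z_k}}2(J_{k-1}+J_k).$$
If $u_{z_k}\ge\tau/2$, then $1\ge p(U_k)\ge q(U_k)\tau/2$. In that case the range of this integral lies in $[0,2/\tau]$. Using \eqref{eq:J}, we obtain
$$-\dot\Psi\ge\frac12\sum_{z:\,u_z\ge\tau/2}q_z^2|\dot u_z| .$$
Integration over all of the time intervals gives
\begin{equation}\label{eq:variation}
\sum_zq_z^2\int_{\{t:\,u_z(t)\ge\tau/2\}}|\dot u_z|\,dt\le\frac4\tau .
\end{equation}

If $z\in A_i(\tau)$ and $z\ne i$, then $u_z$ starts at $0$ and later exceeds $\tau$. Its integral in \eqref{eq:variation} is thus at least $\tau/2$. These nodes contribute at most $8/\tau^2$ to \eqref{eq:peak}. Finally, $i\in A_i(\tau)$ implies $q_i^2<1/\tau^2$.
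\end{proof}

\begin{rem}
For a balanced digraph, $L\T$ is also a Laplacian. Applying Theorem \ref{thm:peak} to it shows that a unit impulse displaces at most $9/\tau^2$ agents by more than $\tau$ over all time. The exponent is optimal. In a long directed cycle with unit weights, the $k$th agent behind the impulse has a peak of at least $e^{-k}k^k/k!\sim(2\pi k)^{-1/2}$.
\end{rem}

The second property bounds the energy that a response dissipates within a band of amplitudes. Scalar functions are applied to vectors entrywise.

\begin{lemma}\label{lem:diss}
Let $g:[0,\infty)\to[0,\delta]$ be nondecreasing and $1$-Lipschitz, and let $h(t)=e^{-Lt}e_z$. Then
$$\int_0^\infty g(h)\T L'g(h)\,dt\le\delta q_z .$$
\end{lemma}
\begin{proof}
Let $\Phi(s)=\int_0^sg$. Since $0\le g'\le1$ almost everywhere, all $u,v\ge0$ satisfy
\begin{align*}
\Phi(v)-\Phi(u)-g(u)(v-u)&=\int_u^v(g(s)-g(u))\,ds\\
&\ge\tfrac12(g(v)-g(u))^2 .
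\end{align*}
Combining this inequality with \eqref{eq:balance} for $f=\Phi(h)$ yields
\begin{align*}
\frac d{dt}\sum_iq_i\Phi(h_i)&=\sum_{i,j}a_{ij}g(h_i)(h_j-h_i)\\
&\le-\frac12\sum_{i,j}a_{ij}(g(h_j)-g(h_i))^2 .
\end{align*}
The last expression is $-g(h)\T L'g(h)$. The sum being differentiated is nonnegative, and its initial value is $q_z\Phi(1)\le\delta q_z$.
\end{proof}

\section{Performance of Single-Integrator Networks}\label{sec:single}

\subsection{Comparison with the Undirected Counterpart}

We can now state the main result. Its proof cuts each impulse response into bands of amplitude. The lowest band carries little energy by Lemma \ref{lem:diss}. In each higher band, a given edge is reached by few disturbances by Theorem \ref{thm:peak}.

\begin{thm}[Single-Integrator, Strongly Connected Digraph]\label{thm:main}
Consider the network \eqref{eq:single} under Assumption \ref{as:main}. For every $Z\subseteq\mathcal N$,
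\begin{equation}\label{eq:main}
P_Z\le118\,\frac{\|q_Z\|}{\sqrt r}\,P' .
\end{equation}
In particular, $P\le118\sqrt{n/r}\,P'$ if the digraph is balanced.
\end{thm}
\begin{proof}
We first record two bounds on the output map. Since $C\one=0$, we have $C=CL'^\dagger L'$. Hence every $v\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:global}
\|Cv\|^2\le2\|Y'\|\;v\T L'v .
\end{equation}
Let $\theta_{ij}=CL'^\dagger(e_i-e_j)$ and $m_{ij}=\frac12a_{ij}\|\theta_{ij}\|^2$. By \eqref{eq:Lprime},
$$Cv=\frac12\sum_{i,j}a_{ij}(v_i-v_j)\theta_{ij},\qquad\sum_{i,j}m_{ij}=2P' .$$
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:local}
\|Cv\|^2\le v\T L'v\sum_{(i,j):\,v_i\ne v_j}m_{ij}.
\end{equation}

Fix $\tau>0$ and set $\tau_l=4^l\tau$ for $l\ge0$. For $s\ge0$, define
\begin{align*}
g_{z}(s)&=\min\{s,\ \tau q_z\},\\
g_{z,l}(s)&=\min\{\max\{s-\tau_lq_z,0\},\ 3\tau_lq_z\}.
\end{align*}
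Then $s=g_z(s)+\sum_{l\ge0}g_{z,l}(s)$. Write $h^z(t)=e^{-Lt}e_z$. By \eqref{eq:global} and Lemma \ref{lem:diss},
\begin{equation}\label{eq:low}
\sum_{z\in Z}\int_0^\infty\|Cg_z(h^z)\|^2dt\le2\|Y'\|\,\tau\|q_Z\|^2 .
\end{equation}

Entry $i$ of $g_{z,l}(h^z(t))$ is zero for all $t$ unless $z\in A_i(\tau_l)$. Entries $i$ and $j$ can therefore differ only if $z\in A_i(\tau_l)\cup A_j(\tau_l)$, and this condition does not depend on $t$. Applying \eqref{eq:local}, Lemma \ref{lem:diss} and Theorem \ref{thm:peak} in turn, we get
\begin{align}
&\sum_{z\in Z}\int_0^\infty\|Cg_{z,l}(h^z)\|^2dt\nonumber\\
&\qquad\le3\tau_l\sum_{i,j}m_{ij}\sum_{z\in A_i(\tau_l)\cup A_j(\tau_l)}q_z^2
\ \le\ \frac{108P'}{\tau_l}.\label{eq:high}
\end{align}

We add the bands using Minkowski's inequality. Since $\sum_l\tau_l^{-1/2}=2\tau^{-1/2}$, the bounds \eqref{eq:low} and \eqref{eq:high} give
$$\sqrt{P_Z}\le\sqrt{2\|Y'\|\,\tau}\,\|q_Z\|+\sqrt{432P'/\tau}.$$
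For nonempty $Z$, choose $\tau$ so that the two terms are equal. This yields $P_Z\le4\sqrt{864}\,\|q_Z\|\sqrt{\|Y'\|P'}$. The result follows from \eqref{eq:rank} and $4\sqrt{864}<118$.
\end{proof}

For balanced digraphs, Theorem \ref{thm:main} replaces the factor in Proposition \ref{prop:base} by its square root, up to a constant. It also shows that the disturbances at any $k$ agents contribute at most $118\sqrt k\,P'$, however large the network is.

The next corollary collects three further consequences. Recall that the directed effective resistance $R_{ij}$ of \cite{Young2016} equals $2P$ for $C=(e_i-e_j)\T$.

\begin{cor}\label{cor:cons}
Consider \eqref{eq:single} over a strongly connected digraph.
\begin{enumerate}
\item $R_{ij}\le118\|q\|R'_{ij}$, where $R'_{ij}$ is the classical effective resistance in the undirected counterpart.
\item Let $\Lambda>0$. If $P\ge\Lambda P'$ for $C=c\T$ and every nonzero $c$ in a subspace of $\one^\perp$, then the dimension of that subspace is at most $(118\|q\|/\Lambda)^2$.
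\item If the digraph is balanced and $C=I-\frac1n\one\one\T$, then every impulse direction $w_0$ satisfies
$$\int_0^\infty\!\|Ce^{-Lt}w_0\|^2dt\le118\sqrt n\int_0^\infty\!\|Ce^{-L't}w_0\|^2dt .$$
\end{enumerate}
\end{cor}
\begin{proof}
Item 1) is \eqref{eq:main} with $r=1$. For Item 2), let the rows of $C$ be a basis of the subspace that is orthonormal with respect to $L'^\dagger$. Then $r$ is its dimension, and $\Lambda\le P/P'\le118\|q\|/\sqrt r$. For Item 3), apply \eqref{eq:main} to the Laplacian $L\T$, which has the same counterpart, with the output matrix $(Cw_0)\T$.
\end{proof}

\begin{rem}\label{rem:leader}
The bound extends to networks with an undisturbed leader. Suppose that node $n$ is globally reachable and has no outgoing edges, and let $Z=\mathcal N\setminus\{n\}$. Choose $q_Z>0$ such that
$$s_i:=\sum_{j\in\mathcal N}q_ib_{ij}-\sum_{j\in Z}q_jb_{ji}\ge0,\qquad i\in Z.$$
One choice is $q_Z\T=\one\T L_{ZZ}^{-1}$, where $L_{ZZ}$ is the principal submatrix on $Z$. Define the counterpart from $a_{ij}=q_ib_{ij}$ for $i\in Z$ and $a_{nj}=0$. Then \eqref{eq:main} holds for this $Z$.

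To see this, add the edges $b_{ni}=s_i/q_n$ for some $q_n>0$. The new digraph is weakly connected and has the positive left null vector $(q_Z,q_n)$, so it is strongly connected. Inequality \eqref{eq:main} is invariant under a rescaling of $q$. Its right side, $118\|q_Z\|\sqrt{\|Y'\|P'}$, can only increase when the added edges are removed from $L'$. Now let $q_n\to\infty$ and apply Fatou's lemma.
\end{rem}

\subsection{The Worst Case}

For a positive vector $q$ with $q\T\one=n$, let $\Gamma(q)$ be the supremum of $P/P'$ over all digraphs with left null vector $q$ and all outputs, subject to Assumption \ref{as:main}. Define $\bar q_z=q_z(1-q_z/n)$. Note that $q_z/2\le\bar q_z\le q_z$ whenever $q_z\le n/2$.

\begin{thm}[Worst-Case Cost of Directionality]\label{thm:sharp}
Consider the network \eqref{eq:single}.
\begin{enumerate}
\item For every $n\ge2$ and every $q$,
\begin{equation}\label{eq:sharp}
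\|\bar q\|/67\le\Gamma(q)\le237\,\|\bar q\| .
\end{equation}
\item For every integer $r$ with $1\le r\le n/2$, there are a balanced digraph on $n$ nodes and an output of effective rank $r$ such that $P\ge\frac1{165}\sqrt{n/r}\,P'$.
\end{enumerate}
\end{thm}
\begin{proof}
Order the nodes so that $q_1\ge\dots\ge q_n$.

\emph{Upper bound in Item 1).} The vector $h=e^{-Lt}e_1$ satisfies $\frac d{dt}h\T Qh=-2h\T L'h$ and converges to $(q_1/n)\one$. Thus $2\int_0^\infty h\T L'h\,dt=\bar q_1$, and \eqref{eq:global} gives $P_{\{1\}}\le\bar q_1P'$. Every other node has $q_z\le2\bar q_z$. By Theorem \ref{thm:main}, these nodes contribute at most $236\|\bar q\|P'$.

\emph{Lower bound in Item 1).} We use two networks. The first is $L=I-\frac1n\one q\T$, for which $L'=Q-\frac1nqq\T$. With $C=e_z\T L'$ we have $Ce^{-Lt}=e^{-t}C$. So $P\ge\bar q_z^2/2$ and $P'=\bar q_z/2$, which shows that
\begin{equation}\label{eq:first}
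\Gamma(q)\ge\max_z\bar q_z .
\end{equation}

The second network is defined for $n\ge17$. Let $m=\lfloor n/17\rfloor$ and $v_k=17k$ for $1\le k\le m$, and let $U$ be the set of all other nodes. The ordering ensures that $q(U)\ge16\sum_kq_{v_k}$. Set
$$a_{v_kv_{k+1}}=1\ \ (k<m),\qquad a_{v_mj}=a_{jv_1}=\frac{q_j}{q(U)}\ \ (j\in U),$$
and set all other $a_{ij}$ to zero. The weights $b_{ij}=a_{ij}/q_i$ define a strongly connected digraph with left null vector $q$. Take the output
$$Cx=x_{v_1}-\sum_{j\in U}\frac{q_j}{q(U)}x_j=\sum_{j\in U}a_{jv_1}(x_{v_1}-x_j).$$
The Cauchy--Schwarz inequality gives $(Cx)^2\le2x\T L'x$, and hence $P'\le1$.

To estimate $P$, view $e^{-Lt}$ as the transition matrix of a Markov chain started at $v_1$. The time at which the chain first leaves $v_k$ is a sum of independent exponential variables with means $q_{v_1},\dots,q_{v_k}$. Let $f_k$ be its density and $s_k^2=\sum_{l\le k}q_{v_l}^2$ its variance. Counting only the first visit to $v_k$ gives $p_{v_1v_k}(t)\ge q_{v_k}f_k(t)$. The identity $q\T e^{-Lt}=q\T$ gives $\sum_{j\in U}q_jp_{jv_k}(t)\le q_{v_k}$. Therefore
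$$Ce^{-Lt}e_{v_k}\ge q_{v_k}\big(f_k(t)-1/q(U)\big).$$
By Chebyshev's inequality, $f_k$ has mass at least $3/4$ on an interval of length at most $4s_k\le q(U)/4$. The integral of $Ce^{-Lt}e_{v_k}$ over this interval is at least $q_{v_k}/2$. The Cauchy--Schwarz inequality then gives $P_{\{v_k\}}\ge q_{v_k}^2/(16s_k)$. Summing over $k$ and using $s_k\le s_m$, we obtain
\begin{equation}\label{eq:second}
\Gamma(q)\ge\frac{s_m}{16}\ge\frac1{16}\Big(\frac1{17}\sum_{z\ge17}q_z^2\Big)^{1/2}.
\end{equation}
We use \eqref{eq:first} for the first $16$ nodes and \eqref{eq:second} for the rest. Since $16+17\cdot16^2<67^2$, one of the two networks has $P/P'>\|\bar q\|/67$.

\emph{Item 2).} Let $n_0=\lfloor n/r\rfloor$, so that $n_0\ge2$ and $n_0\ge2n/(3r)$. The construction above gives a balanced digraph on $n_0$ nodes and a scalar output with $P/P'>\sqrt{n_0}/134>\sqrt{n/r}/165$. Take $r$ copies and stack their outputs. Join the copies and the leftover nodes in a tree, using bidirectional edges of weight $\epsilon$.

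In the counterpart, no current crosses these edges when the source and the sink lie in the same copy. Thus $Y'$ is the undirected metric of one copy times $I_r$, and the effective rank is $r$. By Fatou's lemma, the lower limit of $P$ as $\epsilon\to0$ is at least $r$ times the directed metric of one copy. A sufficiently small $\epsilon$ gives the result.
\end{proof}

\subsection{Example: Two Directed Cycles with a Common Node}

The order $\sqrt n$ already occurs with unit weights. Join two directed cycles of length $\ell+1$ at one node, so that $n=2\ell+1$. Each cycle alone has a normal Laplacian and performs as its counterpart does.

Let $d_k$ be the difference between the states of the two nodes that lie $k$ edges after the common node, and take $y=d_1$. Then $\dot d_k=d_{k+1}-d_k+\tilde w_k$, where $d_{\ell+1}=0$ and $\tilde w_k$ is the difference of two disturbances. This is the look-ahead string of \cite{Lin2012}, and
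$$P=2\sum_{k=0}^{\ell-1}\int_0^\infty\Big(\frac{e^{-t}t^k}{k!}\Big)^2dt=2\ell\binom{2\ell}{\ell}4^{-\ell}.$$
In the counterpart, the effective resistance between the two measured nodes is $4\ell/(\ell+1)$, and $P'$ is half of this value. Consequently
$$\frac P{P'}=(\ell+1)\binom{2\ell}{\ell}4^{-\ell}\sim\sqrt{\frac n{2\pi}} .$$
The two measured agents are close in the undirected graph, but each accumulates the disturbances of its own cycle. By Theorem \ref{thm:main}, no balanced digraph and output can be worse by more than a constant factor.

\section{The Role of Directionality in Double-Integrator Networks}\label{sec:double}

In this section the digraph is balanced, and all matrices are restricted to $\one^\perp$. Let $P_x$ and $P_v$ be the squared $\mathcal H_2$ norms of \eqref{eq:double} for the outputs $Cx$ and $C\dot x$. Primes again indicate that $L$ is replaced by $L'$. For fixed gains, let $\Gamma_x(n)$ and $\Gamma_v(n)$ be the suprema of $P_x/P_x'$ and $P_v/P_v'$ over all balanced digraphs on $n$ nodes and all outputs, subject to Assumption \ref{as:main}.

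For $c\in\one^\perp$, let $\varphi_c$ solve
\begin{equation}\label{eq:adjoint}
\ddot\varphi+k_d\dot\varphi+k_p\varphi+L\T(\gamma_d\dot\varphi+\gamma_p\varphi)=0
\end{equation}
with $\varphi(0)=0$ and $\dot\varphi(0)=c$. Then $\varphi_c\T$ is the impulse response from $w$ to $c\T x$. When the integrals are finite, they define positive definite matrices $X$ and $V$ through
$$c\T Xc=\int_0^\infty\|\varphi_c\|^2dt,\qquad c\T Vc=\int_0^\infty\|\dot\varphi_c\|^2dt .$$
We have $P_x=\tr(CXC\T)$ and $P_v=\tr(CVC\T)$. Diagonalizing $L'$ gives the standard expressions \cite{Bamieh2012,Oral2019}
\begin{align}
V'^{-1}&=2(k_dI+\gamma_dL'),\label{eq:Vp}\\
X'^{-1}&=2(k_pI+\gamma_pL')(k_dI+\gamma_dL').\label{eq:Xp}
\end{align}

We first identify gains for which no finite comparison is possible.

\begin{prop}\label{prop:unstable}
If $\gamma_p>k_d\gamma_d$, then $\Gamma_x(n)=\Gamma_v(n)=\infty$ for all sufficiently large $n$.
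\end{prop}
\begin{proof}
Let $\jj^2=-1$. The polynomial $s^2+(\phi+\jj\xi)s+\alpha+\jj\beta$ is Hurwitz only if $\alpha\phi^2+\beta\xi\phi-\beta^2>0$; see \cite[Proposition 4]{Oral2019}. The directed cycle with weights $\rho n/(2\pi)$ has an eigenvalue that tends to $\jj\rho$ as $n\to\infty$. For the corresponding mode of \eqref{eq:double}, the expression above tends to $k_pk_d^2-\rho^2\gamma_p(\gamma_p-k_d\gamma_d)$. This is negative for large $\rho$. Both directed metrics are then infinite for $C=I-\frac1n\one\one\T$, while the undirected ones are finite.
\end{proof}

The remaining results use the following condition.

\begin{assum}\label{as:gain}
The gains satisfy $\gamma_d>0$, and either $\gamma_p=0$ or $\gamma_p<k_d\gamma_d$.
\end{assum}

Put $\eta=\gamma_p/\gamma_d$, $\sigma=k_d-\eta\ge0$ and $K=118\sqrt n$. The next lemma transfers Theorem \ref{thm:main} to \eqref{eq:double}.

\begin{lemma}\label{lem:energy}
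Under Assumption \ref{as:gain}, $\varphi=\varphi_c$ satisfies
\begin{align}
\int_0^\infty\big(2\sigma\|\dot\varphi\|^2+2k_p\eta\|\varphi\|^2\big)dt&\le\|c\|^2,\label{eq:en1}\\
\gamma_d\int_0^\infty\big(\|\dot\varphi\|^2+\eta^2\|\varphi\|^2\big)dt&\le\frac K2\,c\T L'^{-1}c .\label{eq:en2}
\end{align}
\end{lemma}
\begin{proof}
Let $\psi=\dot\varphi+\eta\varphi$. By \eqref{eq:adjoint}, $\dot\psi=-\sigma\dot\varphi-k_p\varphi-\gamma_dL\T\psi$. For symmetric $W\succeq0$, the function
$$H=\psi\T W\psi+(k_p+\sigma\eta)\varphi\T W\varphi$$
is nonnegative and has $H(0)=c\T Wc$. Differentiation gives
$$-\dot H=2\sigma\dot\varphi\T W\dot\varphi+2k_p\eta\,\varphi\T W\varphi+\gamma_d\psi\T(LW+WL\T)\psi .$$
The choice $W=I$ yields \eqref{eq:en1}. The choice $W=\Sigma$ and \eqref{eq:lyap} yield $\gamma_d\int_0^\infty\|\psi\|^2dt\le c\T\Sigma c$. Theorem \ref{thm:main} gives $\Sigma\preceq\frac K2L'^{-1}$. Finally,
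$$\int_0^T\|\psi\|^2dt=\int_0^T\big(\|\dot\varphi\|^2+\eta^2\|\varphi\|^2\big)dt+\eta\|\varphi(T)\|^2$$
for every $T$, which proves \eqref{eq:en2}.
\end{proof}

\subsection{Velocity based Performance}

\begin{thm}[Worst-Case Velocity based Performance]\label{thm:vel}
Consider \eqref{eq:double} over balanced digraphs under Assumption \ref{as:gain}. Let $\chi=1$ if $\gamma_p=0$, and $\chi=k_d\gamma_d/(k_d\gamma_d-\gamma_p)$ otherwise. Then
$$\sqrt n/134\le\Gamma_v(n)\le118\sqrt n+\chi .$$
\end{thm}
\begin{proof}
Lemma \ref{lem:energy} gives $V^{-1}\succeq2\sigma I$ and $KV^{-1}\succeq2\gamma_dL'$. Since $\chi\sigma=k_d$, it follows from \eqref{eq:Vp} that $V'^{-1}\preceq(\chi+K)V^{-1}$. Hence $V\preceq(\chi+K)V'$, which is the upper bound.

For the lower bound, replace $L$ by $\rho L$ and let $\rho\to\infty$. The Laplace transform of $\varphi_c$ becomes
\begin{equation}\label{eq:laplace}
\hat\varphi_c(s)=\big[(s^2+k_ds+k_p)I+\rho(\gamma_p+\gamma_ds)L\T\big]^{-1}c .
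\end{equation}
At $s=\jj\rho\omega$ with fixed $\omega\ne0$, we have $\rho s\hat\varphi_c(s)\to(\jj\omega I+\gamma_dL\T)^{-1}c$. Parseval's identity and Fatou's lemma give $\liminf\rho P_v\ge c\T\Sigma c/\gamma_d$ for $C=c\T$. Meanwhile $\rho P_v'\to c\T L'^{-1}c/(2\gamma_d)$. Thus $\Gamma_v(n)\ge\Gamma(\one)$, which is at least $\sqrt n/134$ by \eqref{eq:sharp}.
\end{proof}

\subsection{Position based Performance}

With relative position feedback, \eqref{eq:Xp} contains the term $L'^2$. The comparison then also depends on the following quantity.

\begin{lemma}\label{lem:cubic}
Every balanced digraph satisfies $\|L'x\|^2\le n^3\|Lx\|^2$ for all $x$. For each $n\ge7$, there are a strongly connected balanced digraph and a vector $x$ with $Lx\ne0$ such that
$$\|L'x\|^2\ge\frac{(n-1)^2(n-6)}{512}\|Lx\|^2 .$$
\end{lemma}

The proof is given in the Appendix.

\begin{thm}[Worst-Case Position based Performance]\label{thm:pos}
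Consider \eqref{eq:double} over balanced digraphs under Assumption \ref{as:gain}.
\begin{enumerate}
\item If $\gamma_p=0$, then $\Gamma_x(n)=\Gamma_v(n)$.
\item If $\gamma_p>0$, there is a constant $\kappa$ that depends only on the gains such that, for $n\ge7$,
$$(n-1)^2(n-6)/512\le\Gamma_x(n)\le\kappa n^3 .$$
Furthermore, $P_x\le\kappa(1+d)\sqrt n\,P_x'$ for digraphs whose weighted out-degrees are at most $d$.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that $\gamma_p=0$, so that $k_p>0$, and let $D=k_dI+\gamma_dL$. At a pole $s$ of the dynamics on $\one^\perp$, the number $-(s+k_p/s)$ is an eigenvalue of $D$ and so has positive real part. The dynamics are therefore stable. Let $W$ solve $DW+WD\T=I$. Direct substitution shows that $\diag(W/k_p,W)$ solves the Lyapunov equation for the state $(x,\dot x)$. Hence $P_x=P_v/k_p$, and likewise $P_x'=P_v'/k_p$. This proves Item 1).

Now let $\gamma_p>0$, so that $\eta>0$ and $\sigma>0$. Lemma \ref{lem:energy} gives
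\begin{equation}\label{eq:X12}
X^{-1}\succeq2k_p\eta I,\qquad KX^{-1}\succeq2\gamma_d\eta^2L' .
\end{equation}
To handle $L'^2$, take $c=L\T u$ with $u\in\one^\perp$. Then $\varphi_c=L\T\varphi_u$, and the Laplace transform of \eqref{eq:adjoint} for $\varphi_u$ can be written as
$$\gamma_d\hat\varphi_c=\frac{u}{s+\eta}-\frac{s+k_d}{s+\eta}\,s\hat\varphi_u-\frac{k_p}{s+\eta}\,\hat\varphi_u .$$
We take $\mathcal H_2$ norms and apply \eqref{eq:en1} to $\varphi_u$. This gives $c\T Xc\le\kappa_0^2\|u\|^2$, where
$$\kappa_0=\frac1{\gamma_d}\bigg(\frac1{\sqrt{2\eta}}+\frac{k_d}{\eta\sqrt{2\sigma}}+\sqrt{\frac{k_p}{2\eta^3}}\bigg).$$
Thus $LXL\T\preceq\kappa_0^2I$, and Lemma \ref{lem:cubic} implies
\begin{equation}\label{eq:X3}
\kappa_0^2n^3X^{-1}\succeq n^3L\T L\succeq L'^2 .
\end{equation}

Expand \eqref{eq:Xp} into multiples of $k_pI$, $L'$ and $L'^2$. By \eqref{eq:X12} and \eqref{eq:X3}, $X'^{-1}\preceq\kappa n^3X^{-1}$ for a suitable $\kappa$. If the out-degrees are at most $d$, then $L'^2\preceq2dL'$. In that case \eqref{eq:X12} alone gives $X'^{-1}\preceq\kappa(1+d)\sqrt n\,X^{-1}$, after increasing $\kappa$ if necessary. This proves both upper bounds.

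For the lower bound, replace $L$ by $\rho L$ again. By \eqref{eq:laplace}, $\rho\hat\varphi_c(\jj\omega)\to(\gamma_p+\jj\gamma_d\omega)^{-1}(L\T)^{-1}c$ for each $\omega$. Fatou's lemma and \eqref{eq:Xp} then give
$$\liminf_{\rho\to\infty}\frac{P_x}{P_x'}\ge\frac{\|(L\T)^{-1}c\|^2}{\|L'^{-1}c\|^2}$$
for $C=c\T$. The maximum of the right side over $c$ is $\|L'L^{-1}\|^2$. The second part of Lemma \ref{lem:cubic} completes the proof.
\end{proof}

For normal Laplacians, omitting relative position feedback removes the effect of directionality entirely \cite[Theorems 6 and 7]{Oral2019}. Theorems \ref{thm:vel} and \ref{thm:pos} show what remains of this design rule for general balanced digraphs. Omitting that feedback no longer gives equal performance, but it reduces the worst position based ratio from order $n^3$ to order $\sqrt n$. The network that attains the cubic order has large weights that span an exponential range. Keeping the weighted degrees bounded also limits the ratio to order $\sqrt n$.

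\section{Conclusions}\label{sec:concl}

We compared directed consensus networks with their undirected counterparts for arbitrary outputs and without assuming normality. For single-integrator networks over strongly connected digraphs, the worst-case ratio is determined up to absolute constants by the left null vector of the Laplacian. For balanced digraphs it has order $\sqrt n$, and it decreases with the effective rank of the output. For double-integrator networks over balanced digraphs, the order depends on the gains as shown in Table \ref{tab}.

The constants have not been optimized. In the balanced case, Theorem \ref{thm:main} improves numerically on Proposition \ref{prop:base} only when $n/r$ is large. We have not determined the best constant in the square-root bound, the worst case on the boundary $\gamma_p=k_d\gamma_d>0$, or the worst case for double-integrator networks over unbalanced digraphs.

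\appendix[Proof of Lemma \ref{lem:cubic}]

Both $L$ and $L'$ annihilate $\one$, so we may take $x\in\mathbb R^n$. Order the nodes so that $x_1\ge\dots\ge x_n$. Let $\beta_k$ be the total weight leaving $\{1,\dots,k\}$, which equals the total weight entering that set. Since the digraph is balanced,
\begin{align*}
\sum_{i\le k}(Lx)_i&=\sum_{i>k,\,j\le k}b_{ij}x_j-\sum_{i\le k,\,j>k}b_{ij}x_j\\
&\ge\beta_k(x_k-x_{k+1}).
\end{align*}
The left side is at most $\frac12\|Lx\|_1$, because $\one\T Lx=0$. By \eqref{eq:Lprime},
\begin{align*}
\|L'x\|\le\|L'x\|_1&\le\sum_{i,j}b_{ij}|x_i-x_j|=2\sum_{k<n}\beta_k(x_k-x_{k+1})\\
&\le(n-1)\|Lx\|_1\le n^{3/2}\|Lx\| .
\end{align*}

For the second statement we use a balanced version of the winning streak chain \cite{Levin2017}. Let $m=\lfloor n/2\rfloor+1$. On the nodes $0,1,\dots,m$, set
$$b_{10}=4,\quad b_{0m}=2^{m+1},\quad b_{i,i-1}=b_{i0}=2^i\ \ (2\le i\le m).$$
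This digraph is balanced and strongly connected. Take $x_0=0$ and $x_i=2^{-i}$ for $1\le i\le m$. Then $Lx$ equals $2$ at node $1$, equals $-2$ at node $0$, and vanishes elsewhere.

Split the remaining $n-m-1$ nodes as evenly as possible into groups of sizes $n_0$ and $n_1$. Both sizes are at least $(n-6)/4$. Join each node of the first group to node $0$, and each node of the second group to node $1$, by a bidirectional edge of unit weight. Give these nodes the values $x_0-2/n_0$ and $x_1+2/n_1$, respectively. Now $Lx$ vanishes on $0,\dots,m$, and
$$\|Lx\|^2=\frac4{n_0}+\frac4{n_1}\le\frac{32}{n-6}.$$
On the other hand, $(L\T x)_0=\sum_ib_{i0}(x_0-x_i)=-(m-1)$. Therefore
$$\|L'x\|^2\ge\frac{(m-1)^2}4\ge\frac{(n-1)^2}{16},$$
and the result follows. \hfill$\square$

\end{document}
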